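# CALIBRATING ON A FEW QUERIES: THE SHARP PRICE OF PARTIAL ANNOTATION FOR IMAGE-WIDE ERROR CONTROL

Claude

*Autonomous unpublished manuscript*

## Abstract

An open-vocabulary detector may answer hundreds of queries about an image, while each calibration image is annotated for only a few. Block calibration with a maximum reference controls the largest false fraction among an image's queries, but it needs labels for all of them. We ask what this guarantee costs when $n$ calibration images are each annotated for $k$ of $Q$ queries. A union bound multiplies the error level by $Q/k$. We determine the best possible factor up to $1+o(1)$. For reproducing the releases of full annotation at level $\beta$, the data are worth as much as infinitely many images with $d$ annotated queries each, where $d$ is an explicit function of $k$ and $n\beta$. This holds as $n\beta\to\infty$, uniformly in $k$ and $Q$. When $d^2\ll Q$, the factor is $Q/d^2$. It moves from $Q/(k\log n\beta)$ to $Q/k^2$, with leading constant one in both cases, and stops improving at $n\beta=4^k$. A reference with signed weights attains it with finite-sample control. No rule does better, even if it randomizes or chooses its annotations adaptively.

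## 1 Introduction

A detector that monitors a large vocabulary raises a false alert whenever any of its queries is answered incorrectly. Controlling this error requires knowing how mistakes are distributed within images. A hundred mistakes may come from one difficult image or from a hundred different images. Large-vocabulary datasets reveal little about this distinction, because they verify only some categories in each image (Gupta et al., 2019).

Block calibration (Anonymous, 2027) offers an image-wide guarantee. Its maximum-reference rule summarizes each calibration image by its worst query and passes the resulting evidence to the e-value Benjamini–Hochberg rule, e-BH (Wang & Ramdas, 2022). The rule is evaluated there with three queries per image, in both calibration and testing. If deployment uses the whole vocabulary, the worst query is usually unannotated. Two populations can then produce identically distributed calibration data while their image-wide errors differ twentyfold (Example 1).

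With unlimited images, the ambiguity is that of *approximate inclusion–exclusion*. Linial & Nisan (1990) showed that intersections of up to $k$ events determine the probability of a union of $Q$ events within a factor of order $1+Q/k^2$. With finitely many images, the higher intersections cannot be estimated accurately enough. Related results on binomial mixtures and bounded indistinguishability identify the scale of this loss up to constants (Vinayak et al., 2019; Bogdanov et al., 2019). The number of images enters through its logarithm, so an unknown constant leaves that number undetermined up to a power.

We determine the loss to leading order. Our main result says that a finite sample has only one effect: it lowers the number of usable annotations from $k$ to an explicit *effective depth* $d$. The proof rests on two estimates with the same exponent. One bounds the variance of a signed calibration reference. The other bounds the information that $k$ annotations carry about two populations that agree on fewer annotations. Neither loses a power of the vocabulary size, so the result needs no relation between $n$ and $Q$.

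## 2 Problem Setup

We use the notation of Anonymous (2027) and condition on the fitting data. The evidence map $\phi$ is fixed, finite, nonnegative, and not identically zero. Image $i$ has one family of candidates for each query $q\in\{1,\dots,Q\}$. The family has size $K_{iq}$, scores $S_{iqr}$, and null indices $H_{0,iq}$. Set

$$A_{iq}=\frac1{K_{iq}}\sum_{r\in H_{0,iq}}\phi(S_{iqr}),\qquad M_i=\max_q A_{iq},$$

with $A_{iq}=0$ for an empty family. The test image has index $0$. Images $0,\dots,n$ are independent draws from an arbitrary law $P$, with no restriction on dependence within an image.

For a multiplier $\lambda\in[0,\infty]$, order a family by decreasing evidence. The e-BH set $\mathcal R_{iq}(\lambda)$ contains the candidates up to the largest rank $r$ with $\lambda r\,\phi(S_{iq(r)})\ge K_{iq}$, and is empty if there is no such rank. We take $\infty\cdot0=0$. These sets grow with $\lambda$. Summing the evidence of released nulls bounds the false-discovery proportion:

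$$\mathrm{FDP}_{iq}\le\min\{1,\lambda A_{iq}\}.\tag{1}$$

**Partial annotation.** Each calibration image is annotated for $k$ distinct queries, drawn uniformly and independently of everything else. A *rule* sees these annotations, the images, and all detector outputs. It may randomize and may release any test candidates. It is *valid at level* $\alpha$ if

$$\mathbb E\big[\max_q\mathrm{FDP}_{0q}\big]\le\alpha\quad\text{for every }P.$$

This target also bounds the expected pooled FDP of the image and the probability of releasing anything for an absent category.

**The benchmark.** With complete annotations and $n\to\infty$, the maximum-reference rule at level $\beta\in(0,1)$ has limiting multiplier $\lambda^\star=\beta/\mathbb E M_0$. We call the sets $\mathcal R_{0q}(\lambda^\star)$ the *oracle*. A rule *retains a fraction* $\theta$ if, under every $P$, its expected number of recovered objects is at least $\theta$ times the oracle's. Define

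$$\alpha^\star=\inf\{\alpha:\text{some rule valid at level }\alpha\text{ retains a fraction }\theta\}.$$

Running the oracle with probability $\theta$ has error at most $\theta\beta$. The ratio $\alpha^\star/(\theta\beta)$ is therefore the *price* of partial annotation.

Throughout, $\|f\|=\max_{[0,1]}|f|$ and logarithms are natural. For $0\le a\le k$, write

$$b_a(p)=\binom ka p^a(1-p)^{k-a},\qquad h_a(j)=\binom ja\binom{Q-j}{k-a}\Big/\binom Qk .$$

Thus $h_a(j)$ is the probability that exactly $a$ of $j$ given queries are annotated.

## 3 Method

### 3.1 Signed references and control

**Example 1 (Two annotations hide a twentyfold error).** *Let $Q=80$, $k=2$ and $\beta=0.025$, with one candidate per query and identical scores. Under the first law, a fraction $\beta$ of images have independent fair-coin labels. Under the second, a fraction $\beta Q/4$ have exactly one false candidate, and a fraction $\beta/4$ have only false candidates. All other images are error-free. Under both laws, the annotations show one error with probability $\beta/2$ and two with probability $\beta/4$. Releasing everything has image-wide error below $0.025$ under the first law and above $0.5$ under the second.*

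To account for this ambiguity, we approximate the indicator that some query fails. Call a polynomial $f$ *feasible* if $f(0)=0$ and $f(j/Q)\ge1$ for $j=1,\dots,Q$. Put

$$\rho(f)=\max_{1\le j\le Q}f(j/Q),\qquad \rho_Q(\ell)=\min\{\rho(f):f\text{ feasible},\ \deg f\le\ell\}.$$

This is the linear program of Linial & Nisan (1990). Appendix A.5 recalls why

$$Q/\ell^2\le\rho_Q(\ell)\le\coth^2(\ell/\sqrt Q)\le1+Q/\ell^2.\tag{2}$$

Fix a feasible $f$ of degree at most $\ell\le k$. Write $\rho=\rho(f)$ and choose $\varepsilon\in(0,1)$. There are unique weights $g(0)=0,g(1),\dots,g(k)$ with $\sum_a g(a)h_a(j)=f(j/Q)$ for all $j$. Set $G(a)=g(a)+\varepsilon\rho\,\mathbf 1\{a\ge1\}$.

Order the annotated summaries of image $i$ as $A_{i(1)}\ge\dots\ge A_{i(k)}$. Its *signed reference* is

$$Y_i(\lambda)=\sum_{a=1}^k\big(G(a)-G(a-1)\big)\min\{1,\lambda A_{i(a)}\}.\tag{3}$$

For $k=3$, large $Q$ and small $\varepsilon$, the polynomial behind (2) gives weights close to $(Q/9)(3,-5,3)$. The negative weight discounts errors that occur together.

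Split the calibration images into two nearly equal halves. Let $\widehat\lambda$ be the supremum of those $\lambda$ for which both half-sample averages of (3) stay at most $(1+2\varepsilon)\rho\beta$ throughout $[0,\lambda]$. Release $\mathcal R_{0q}(\widehat\lambda)$ for every query.

A higher degree lowers $\rho$ but increases the variance. The rate of increase is given by

$$\Psi(x)=(1+x)\log(1+x)+(1-x)\log(1-x),\qquad 0\le x\le1.$$

**Lemma 1 (Variance of polynomial estimates).** *Let $f=\sum_a c_ab_a$ have degree at most $\ell\le k$, and put $\Lambda=k\Psi(\ell/k)$. For every $p\in[0,1]$,*

$$\sum_a c_a^2\,b_a(p)\le V_\ell\|f\|^2,\qquad V_\ell=1+4\sqrt\Lambda\,e^{\Lambda}.$$

**Proposition 1 (Image-wide control from partial annotation).** *Suppose $n\beta\ge84\,\varepsilon^{-4}(\|f\|/\rho)^2V_\ell$. The signed-reference rule is valid at level $(1+4\varepsilon)\rho\beta$. Under every $P$, it has $\widehat\lambda\ge\lambda^\star$ with probability at least $1-\varepsilon$, and then releases everything the oracle releases.*

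*Proof sketch.* Apply $f$ to the fraction of queries whose summary exceeds a level, and integrate over levels. The mean of $Y_i(\lambda)$ then lies between the risk bound from (1) and $(1+\varepsilon)\rho$ times that bound. The indicator added to $g$ makes the second moment at most a multiple of the mean, and Lemma 1 bounds this multiple. Appendix A.3 gives the full argument.

### 3.2 What partial annotation can certify

Define the *effective depth*

$$d=\max\{\ell\in\{0,\dots,k\}:\ k\Psi(\ell/k)\le\log(n\beta)\}.\tag{4}$$

**Theorem 1 (Sharp price of partial annotation).** *Fix $\theta\in(0,1)$. As $n\beta\to\infty$, uniformly over $1\le k\le Q$ and $\beta\in(0,1)$,*

$$\alpha^\star=(1+o(1))\,\theta\min\{1,\ \beta\,\rho_Q(d)\}.$$

*The same formula holds if the rule may choose adaptively which $k$ queries to annotate in each calibration image.*

Unlimited images give $d=k$. The theorem thus equates $n$ images at depth $k$ with unlimited images at depth $d$.

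The upper bound comes from Proposition 1. For the lower bound, we take two laws for the number of false queries that agree on slightly more than $d$ moments. They need not agree on $k$ moments. The next lemma shows how little the additional annotations reveal.

**Lemma 2 (Information beyond the matched moments).** *Let $D$ be an integer with $D<k\le\min\{D^2,Q/12\}$. Put $t=\operatorname{artanh}(D/k)$ and $L=\lceil1/t\rceil$. Suppose a signed measure $\sigma$ on $\{0,\dots,Q\}$ integrates every polynomial of degree less than $D+L$ to zero. Then there is a probability measure $m$ on $[0,1]$ such that, for all $a$,*

$$\Big|\sum_j\sigma_jh_a(j)\Big|\le\eta\,\|\sigma\|_1\int b_a\,dm,\qquad \eta=16\exp\Big(t+\frac{25D^2}{Q}-\frac k2\Psi(D/k)\Big).$$

The bound is pointwise, and the mixture on its right is itself a possible law of the annotations. Adding a little of that mixture to both populations makes their chi-squared divergence proportional to $\eta^2$. Squaring $\eta$ produces the exponent of Lemma 1.

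## 4 Consequences for Annotation Design

**Corollary 1 (Annotation regimes).** *Let $n\beta\to\infty$ with $\beta\rho_Q(d)\le1$.*

1. *If $d^2=o(Q)$, the price is $(1+o(1))Q/d^2$. In this case it is $(1+o(1))Q/(k\log n\beta)$ when $\log n\beta=o(k)$, and $(1+o(1))Q/k^2$ when $n\beta\ge4^k$.*
2. *If $Q\to\infty$, the price tends to one if and only if both $k/\sqrt Q\to\infty$ and $k\log(n\beta)/Q\to\infty$.*

A vanishing fraction of the vocabulary can therefore support the image-wide guarantee at no asymptotic cost in level. The number of images must then grow faster than any exponential in $Q/k$. When $k=O(\sqrt Q)$, no number of images suffices.

For three annotated queries and 80 categories, the limiting price lies between $8.8$ and $9.6$, compared with $26.7$ for the union bound. Table 1 evaluates the formula for a vocabulary of LVIS size.

**Table 1:** The leading term of Theorem 1 at $Q=1203$ and $n\beta=1000$. Ranges come from (2) and $\rho_Q\ge1$. They are not finite-sample guarantees.

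| Annotated queries $k$ | Depth $d$ | Union bound $Q/k$ | $\rho_Q(d)$ |
|---|---|---|---|
| 3 | 3 | 401.0 | 133.6–134.4 |
| 10 | 7 | 120.3 | 24.5–25.3 |
| 40 | 16 | 30.1 | 4.6–5.4 |
| 200 | 37 | 6.0 | 1.0–1.7 |

## 5 Discussion and Conclusion

Partial annotation can support image-wide error control, and the effective depth determines its cost. A signed reference uses the observed co-occurrence of errors to improve on the union bound. Theorem 1 shows that no other use of these data improves the leading term.

The cost depends on the error target. For a fixed release rule, mean-family FDP and pooled FDP are linear in the labels once all detector outputs are known. One uniformly annotated query estimates either without bias. Our lower bound concerns the largest family FDP and makes no claim about these weaker targets.

The results assume independent images, which is stronger than the exchangeability needed with complete annotation. Proposition 1 also requires uniformly sampled queries. Datasets that select annotations using the labels need a separate analysis. The constants in Proposition 1 are conservative, the convergence in Theorem 1 may be slow, and we report no detector experiments.

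# Supplementary Material

Appendix A proves the results. Appendix B compares them with earlier work.

## A Proofs of Main Results

### A.1 Standard facts

The function $\Psi$ is convex and vanishes at zero. It satisfies

$$x^2\le\Psi(x)\le x^2\log4,\qquad \sup_{t\ge0}\,(xt-\log\cosh t)=\Psi(x)/2.\tag{5}$$

For $x<1$, the supremum is attained at $\tanh t=x$.

For integers $0<j<s$ and $x=j/s$, Stirling's bounds give (MacWilliams & Sloane, 1977, Chapter 10, Lemma 7)

$$\binom sj x^j(1-x)^{s-j}\ge\big(8sx(1-x)\big)^{-1/2}.\tag{6}$$

For complex $p$, define $\tau(p)\ge0$ by $\cosh\tau(p)=|p|+|1-p|$. Let $p^\circ=|p|/\cosh\tau(p)\in[0,1]$. If $p=\sin^2(\zeta/2)$, then $\tau(p)=|\operatorname{Im}\zeta|$. For $\deg f\le\ell$,

$$|f(p)|\le\|f\|e^{\ell\tau(p)},\qquad |b_a(p)|=\cosh^k\!\tau(p)\;b_a(p^\circ).\tag{7}$$

The first statement is Bernstein's growth inequality. The second follows from the definitions.

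We also use the theorem of Coppersmith & Rivlin (1992). There is an absolute constant $C$ such that every polynomial of degree at most $\ell\le Q$ satisfies

$$\|f\|\le Ce^{C\ell^2/Q}\max_{0\le j\le Q}|f(j/Q)|.\tag{8}$$

### A.2 Proof of Lemma 1

By continuity, assume $0<p<1$. Put $s=\sqrt{p(1-p)}$ and write $f(p+sz)=\sum_r\gamma_rz^r$.

Let $X_1,\dots,X_k$ be independent Bernoulli$(p)$ variables. Expand $c_{X_1+\dots+X_k}$ in the orthonormal products of the variables $(X_i-p)/s$. By symmetry, all products of $r$ factors have the same coefficient. Taking expectations under Bernoulli$(p+sz)$ identifies it as $\gamma_r/\binom kr$. Parseval's identity and the beta integral give

$$\sum_a c_a^2b_a(p)=\sum_r\frac{\gamma_r^2}{\binom kr}=(k+1)\int_0^\infty\frac{\sum_r\gamma_r^2x^r}{(1+x)^{k+2}}\,dx.$$

The numerator is the mean of $|f(p+sz)|^2$ over the circle $|z|^2=x$. By Cauchy–Schwarz,

$$|p+sz|+|1-p-sz|\le\Big(\frac{|p+sz|^2}{p}+\frac{|1-p-sz|^2}{1-p}\Big)^{1/2}=\sqrt{1+|z|^2}.$$

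With $x=\sinh^2t$, inequality (7) therefore bounds the numerator by $\|f\|^2e^{2\ell t}$. Integrate by parts and extend the remaining integral to the real line:

$$\sum_a c_a^2b_a(p)\le\|f\|^2\Big(1+2\ell\int_{\mathbb R}\frac{e^{2\ell t}\,dt}{\cosh^{2k+2}t}\Big)=\|f\|^2\Big(1+\frac{4\ell\cdot4^k}{(2k+1)\binom{2k}{k+\ell}}\Big).$$

The equality is a beta integral in $e^{2t}$. By (6), $\binom{2k}{k+\ell}\ge4^ke^{-\Lambda}/(2\sqrt k)$, and this also holds for $\ell=k$. The last bracket is thus at most $1+4\ell e^\Lambda/\sqrt k$. Finally, $\ell^2/k\le\Lambda$ by (5). □

### A.3 Proof of Proposition 1

**Moments of the weights.** Suppose $j$ queries are marked. Let $I$ count the annotated ones, and put $p=j/Q$.

The annotations can simulate $k$ uniform draws with replacement. Generate the pattern of repetitions of such draws, then fill its distinct positions with annotated queries in random order. The number $I'$ of marked draws is Binomial$(k,p)$, and its law given $I$ does not depend on $j$.

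Write $f=\sum_a c_ab_a$, so that $c_0=0$. Then $g(I)=\mathbb E[c_{I'}\mid I]$ has mean $f(p)$, and $g(0)=0$. These weights are unique because $(h_a(j))_{a,j\le k}$ is triangular with nonzero diagonal.

For $p\le1/k$ and $a\ge1$, we have $b_a(p)\le e\,kp\,b_a(1/k)$. Jensen's inequality and Lemma 1 give

$$\mathbb E g(I)^2\le eV_\ell\|f\|^2\min\{1,kp\}\le5V_\ell\|f\|^2\Pr(I\ge1).$$

The last step uses $\Pr(I\ge1)\ge1-e^{-kp}\ge(1-1/e)\min\{1,kp\}$.

Since $f(p)\ge0$, we have $\mathbb E G(I)\ge\varepsilon\rho\Pr(I\ge1)$. Expanding the square gives $\mathbb EG(I)^2\le\mathbb Eg(I)^2+2\varepsilon\rho\,\mathbb EG(I)$. Put $B=7\varepsilon^{-1}(\|f\|/\rho)^2V_\ell$. Using $\rho\le\|f\|$, we obtain

$$\mathbf 1\{j\ge1\}\le\mathbb EG(I)\le(1+\varepsilon)\rho\,\mathbf 1\{j\ge1\},\qquad \mathbb EG(I)^2\le\rho B\,\mathbb EG(I).\tag{9}$$

The sample-size assumption says that $\kappa:=3B/(n\beta)\le\varepsilon^3/4$. Each half contains at least $n/3$ images.

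**Moments of the reference.** Let $I_i(x)$ count the annotated queries with $A_{iq}>x$. For $0<\lambda<\infty$,

$$Y_i(\lambda)=\lambda\int_0^{1/\lambda}G(I_i(x))\,dx,\qquad R(\lambda):=\mathbb E\min\{1,\lambda M_0\}=\lambda\int_0^{1/\lambda}\Pr(M_0>x)\,dx.$$

Condition on the image and apply (9) at each $x$. Writing $y(\lambda)=\mathbb EY_i(\lambda)$ and using Jensen's inequality for the square,

$$R(\lambda)\le y(\lambda)\le(1+\varepsilon)\rho R(\lambda),\qquad \mathbb EY_i(\lambda)^2\le\rho B\,y(\lambda).$$

**Validity.** By (1) and independence of the test image, the error is at most $\mathbb ER(\widehat\lambda)$. The function $R$ is continuous and nondecreasing on $[0,\infty]$, with $R(0)=0$.

Put $c=(1+2\varepsilon)\rho\beta$ and $x=c+z\rho\beta$, where $z\ge\varepsilon$. If $x\ge R(\infty)$, the event $R(\widehat\lambda)>x$ is empty. Otherwise choose a finite $\lambda_x$ with $R(\lambda_x)=x$. On that event, both half-sample averages at $\lambda_x$ are at most $c$.

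These averages are independent and have mean $y\ge x$. The function $y/(y-c)^2$ decreases for $y>c$. Chebyshev's inequality therefore gives

$$\Pr\big(R(\widehat\lambda)>x\big)\le\Big(\frac{3\rho Bx}{n(x-c)^2}\Big)^2=\Big(\frac{\kappa(1+2\varepsilon+z)}{z^2}\Big)^2\le\frac{16\kappa^2}{\varepsilon^2z^2}.$$

Integrating the tail yields

$$\mathbb ER(\widehat\lambda)\le\rho\beta\,(1+3\varepsilon+16\kappa^2/\varepsilon^3)\le(1+4\varepsilon)\rho\beta.$$

**Recovery.** Let $\mu=\mathbb EM_0$. If $\mu=0$, then $\widehat\lambda=\infty$ almost surely. If $\mu=\infty$, then $\lambda^\star=0$. Assume $0<\mu<\infty$.

For $\lambda\le\lambda^\star$ we have $R(\lambda)\le\beta$, so $y(\lambda)\le c-\varepsilon\rho\beta$. In either half, let $\overline Y$ be the average reference, and let $\xi(x)$ be the centered average of $G(I_i(x))$. Cauchy–Schwarz and (9) give

$$\mathbb E\sup_{\lambda\le\lambda^\star}\big(\overline Y(\lambda)-y(\lambda)\big)^2\le\lambda^\star\int_0^\infty\mathbb E\xi(x)^2dx\le\frac{6\rho^2B\lambda^\star\mu}{n}=2\kappa(\rho\beta)^2.$$

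Each half exceeds $c$ on $[0,\lambda^\star]$ with probability at most $2\kappa/\varepsilon^2\le\varepsilon/2$. Hence $\Pr(\widehat\lambda\ge\lambda^\star)\ge1-\varepsilon$. □

### A.4 Proof of Lemma 2

**Sampling without replacement as a complex mixture.** For each $j$ we construct a complex measure $\omega_j$ such that

$$\int p^r d\omega_j=\frac{\binom jr}{\binom Qr}\quad(r\le Q),\qquad \int b_a\,d\omega_j=h_a(j),\qquad \int\cosh^{Q/2}\!\tau(p)\,d|\omega_j|\le\sqrt{2\pi}.\tag{10}$$

For $j=0$ and $j=Q$, take point masses at $0$ and $1$. Otherwise put $x=j/Q$ and $s=\frac{x}{1-x}e^{\mathrm i\varphi}$ for $|\varphi|<\pi$. Let $\omega_j$ be the image under $p=s/(1+s)$ of

$$\binom Qj^{-1}(1+s)^Qs^{-j}\,\frac{d\varphi}{2\pi}.$$

Extracting the coefficient of $s^j$ proves the two equalities in (10).

The modulus of the weight is $\cosh^{-Q}\tau(p)$ divided by $\binom Qjx^j(1-x)^{Q-j}$. Moreover,

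$$\cosh^{-2}\tau(p)=1-4x(1-x)\sin^2(\varphi/2)\le e^{-4x(1-x)\varphi^2/\pi^2}.$$

By (6), the last integral in (10) is at most

$$\sqrt{8Qx(1-x)}\int_{\mathbb R}e^{-Qx(1-x)\varphi^2/\pi^2}\frac{d\varphi}{2\pi}=\sqrt{2\pi}.$$

**A low-degree approximation.** Since $t\ge D/k\ge1/D$, we have $Dt\ge1$ and $L\le D$. Also $1\le Lt\le1+t$. Set

$$F_a(w)=b_a(\sin^2(w/2)),\qquad \mathcal K(w)=\frac{\sin Lw}{4L\sin^2(w/2)}.$$

The kernel $\mathcal K$ is odd and $2\pi$-periodic. Its only pole modulo $2\pi$ is a simple pole at zero, with residue one.

Fix $\zeta$ with $\cos D\zeta\ne0$ and put $\tau=|\operatorname{Im}\zeta|$. Integrate around one period of the strip $|\operatorname{Im}w|\le t+\tau$. The vertical sides cancel, and the residue theorem gives

$$F_a(\zeta)-P_a(\zeta)=\frac1{2\pi\mathrm i}\oint\frac{\cos D\zeta}{\cos Dw}F_a(w)\mathcal K(w-\zeta)\,dw,\tag{11}$$

where, summing over the $2D$ zeros $w_r$ of $\cos Dw$ modulo $2\pi$,

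$$P_a(\zeta)=\sum_r\frac{F_a(w_r)}{D\sin Dw_r}\cos(D\zeta)\,\mathcal K(w_r-\zeta).$$

The zeros of $\cos D\zeta$ cancel the poles in this sum. Thus $P_a$ is a trigonometric polynomial of degree less than $D+L$, and it agrees with $F_a$ at each $w_r$. Pairing $w_r$ with $-w_r$ shows that $P_a$ is even. It is therefore a polynomial of degree less than $D+L$ in $p=\sin^2(\zeta/2)$.

**Bounding the remainder.** On the two horizontal lines, the factors in (11) satisfy the following bounds.

- The cosine ratio has modulus at most $\cosh(D\tau)/\sinh(Dt+D\tau)\le1/\sinh(Dt)$.
- By (7), $|F_a(w)|=\cosh^k(t+\tau)\,b_a(p_w)$, where $p_w\in[0,1]$ does not depend on $a$. The addition formula and $k\tanh t=D$ give $\cosh^k(t+\tau)\le e^{D\tau}\cosh^kt\,\cosh^k\tau$.
- On the two lines, $y=|\operatorname{Im}(w-\zeta)|$ equals $t$ and $t+2\tau$. Since $4|\sin((x+\mathrm iy)/2)|^2=2(\cosh y-\cos x)$, the mean of $|\mathcal K|$ along a line is at most $\cosh(Ly)/(2L\sinh y)$. The two means sum to at most $e^{1+t+2D\tau}$.

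By (5) and $Dt\ge1$,

$$\frac{\cosh^kt}{\sinh Dt}\le\frac{2}{1-e^{-2}}\,e^{-k\Psi(D/k)/2}.$$

Let $m_p$ be the law of $p_w$ when $w$ has density proportional to $|\mathcal K(w-\zeta)|$ on the two lines. It does not depend on $a$, and

$$|b_a(p)-P_a|\le6.3\,e^{t-k\Psi(D/k)/2}\,e^{3D\tau}\cosh^k\tau\int b_a\,dm_p.$$

Because $k\le Q/4$ and $12D\le Q$, (5) also gives

$$e^{3D\tau}\cosh^k\tau\le e^{(Q/8)\Psi(12D/Q)}\cosh^{Q/2}\tau\le e^{25D^2/Q}\cosh^{Q/2}\tau.$$

By (10), $\int P_a\,d\omega_j$ is a polynomial in $j$ of degree less than $D+L$. Hence

$$\sum_j\sigma_jh_a(j)=\sum_j\sigma_j\int(b_a-P_a)\,d\omega_j.$$

The modulus of this sum is at most $\int b_a\,d\widetilde m$, where $\widetilde m$ is a positive mixture of the measures $m_p$ and does not depend on $a$. By (10) and $6.3\sqrt{2\pi}<16$, its mass is at most $\eta\|\sigma\|_1$. Normalizing $\widetilde m$ proves the lemma. □

### A.5 The linear program

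A *matched pair of degree* $\ell$ consists of nonnegative measures $u,v$ on $\{1,\dots,Q\}$ that give the same integral to every polynomial of degree at most $\ell$ vanishing at zero. We require the total mass $|u|$ to be at most one. Integrating a feasible polynomial gives $|v|\le\rho_Q(\ell)|u|$. By linear programming duality, some matched pair has $|v|=\rho_Q(\ell)$.

**An explicit pair.** Let $p_r=\sin^2(\pi r/2\ell)$ for $0\le r<2\ell$. Take the restrictions to $\{1,\dots,Q\}$ of

$$u=\frac1{\ell^2}\sum_{r\text{ odd}}\frac{\mathrm{Bin}(Q,p_r)}{p_r},\qquad v=\frac1{\ell^2}\Big(Q\delta_1+\sum_{r\text{ even},\,r\ne0}\frac{\mathrm{Bin}(Q,p_r)}{p_r}\Big).\tag{12}$$

Suppose $F$ has degree at most $\ell$ and $F(0)=0$. Then $H(p)=\mathbb EF(\mathrm{Bin}(Q,p))/p$ is a polynomial of degree less than $\ell$, with $H(0)=QF(1)$. The function $H(\sin^2(\zeta/2))$ has only frequencies below $\ell$, so $\sum_r(-1)^rH(p_r)=0$. Thus $u$ and $v$ give $F$ the same integral.

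The classical cosecant sums say that $\sum p_r^{-1}$ equals $\ell^2$ over odd $r$ and $(\ell^2-1)/3$ over nonzero even $r$. Hence

$$|u|\le1,\qquad Q/\ell^2\le|v|\le Q/\ell^2+1/3.$$

This proves the lower bound in (2). Example 1 is the case $\ell=2$.

**The Linial–Nisan polynomial.** For $Q\ge2$, let $x(p)=(Q+1-2Qp)/(Q-1)$, and let $T_\ell$ be the Chebyshev polynomial. Then

$$f(p)=\frac{T_\ell(x(0))-T_\ell(x(p))}{T_\ell(x(0))-1}\tag{13}$$

is feasible. It satisfies $\|f\|\le\coth^2(\ell\operatorname{artanh}Q^{-1/2})\le\coth^2(\ell/\sqrt Q)$. For $Q=1$, take $f(p)=p$. This completes (2).

**Lemma 3 (Regularity).** *Consider a sequence with $1\le\ell\le Q$ and $\ell^2/Q\to c\in[0,\infty]$.*

*(a) There are feasible $f$ of degree at most $\ell$ with $\rho(f)\sim\rho_Q(\ell)$ and $\|f\|=O(\rho(f))$.*

*(b) If $\ell\le\ell'\le Q$ and $\ell'/\ell\to1$, then $\rho_Q(\ell')\sim\rho_Q(\ell)$.*

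*(c) If $Q\to\infty$, then $\rho_Q(\ell)\to1$ if and only if $c=\infty$.*

*Proof.* For $c\in\{0,\infty\}$, all three claims follow from (2), (13) and $\rho_Q\ge1$. Assume $0<c<\infty$. Claim (a) follows by applying (8) to an optimal polynomial.

For (b), we may assume $\ell\to\infty$, since $\ell'=\ell$ eventually along any bounded subsequence. Let $f$ be optimal for degree $\ell'$. Then $\|f\|=O(1)$ by (2) and (8). Fix a small $\delta>0$ and put $\widetilde f(p)=f((1-\delta)p)$.

For $j\ge1$, let $j'=\lceil(1-\delta)j\rceil$. Then $0\le j'-(1-\delta)j\le\min\{1,\delta j\}\le\sqrt{\delta j}$. Bernstein's derivative inequality gives $|f'(p)|\le\ell'\|f\|/\sqrt{p(1-p)}$. Thus $|\widetilde f(j/Q)-f(j'/Q)|$ is $O(\sqrt\delta)$ for $j\le Q/2$, and $O((\delta Q)^{-1/2})$ for $j>Q/2$.

On the ellipse $\tau(p)=1$, the triangle inequality gives

$$\cosh\tau((1-\delta)p)\le(1-\delta)\cosh1+\delta=:\cosh t',\qquad t'<1.$$

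By (7) and Cauchy's estimate, the $r$th Chebyshev coefficient of $\widetilde f$ on $[0,1]$ has modulus at most $2\|f\|e^{\ell't'-r}$. Truncation at degree $\ell$ therefore changes $\widetilde f$ by $o(1)$. Subtract the value at zero and rescale to obtain a feasible polynomial. This shows

$$\rho_Q(\ell')\le\rho_Q(\ell)\le\big(1+O(\sqrt\delta)+o(1)\big)\rho_Q(\ell').$$

Letting $\delta\to0$ proves (b).

For (c), use the pair (12). Expanding $(1-p_r)^s=\cos^{2s}(\pi r/2\ell)$ in exponentials gives

$$|v|-|u|=\frac1{\ell^2}\sum_{s=0}^{Q-1}\sum_{r=0}^{2\ell-1}(-1)^r(1-p_r)^s\ge\frac4\ell\sum_{s=0}^{Q-1}4^{-s}\binom{2s}{s+\ell}.$$

By (5) and (6), each term of the last sum with $s\ge Q/2$ is at least a constant times $Q^{-1/2}$. The right side is thus bounded away from zero. Since $\rho_Q(\ell)\ge|v|/|u|\ge1+|v|-|u|$, claim (c) follows. □

### A.6 Proof of Theorem 1

Put $N=n\beta$ and $\delta=(\log N)^{-1/2}$. It suffices to consider an arbitrary sequence with $N\to\infty$. Passing to a subsequence, assume that $d^2/Q\to c\in[0,\infty]$, that $d/k\to x\in[0,1]$, and that $k$ is constant or tends to infinity. Whenever $d<k$, (4) and (5) give

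$$\log N<k\Psi\big((d+1)/k\big)\le(d+1)^2\log4/k.\tag{14}$$

Hence $d=k$ eventually if $k$ is constant, and $d\to\infty$ otherwise.

**Upper bound.** Take $\ell=k$ if $k$ is constant, and $\ell=\lfloor(1-\delta)d\rfloor$ otherwise. In the second case, convexity gives $k\Psi(\ell/k)\le\log N-\sqrt{\log N}$. In both cases $V_\ell=o(N)$.

Choose $f$ by Lemma 3(a). Then $\rho(f)\sim\rho_Q(d)$ by Lemma 3(b), and Proposition 1 applies with some $\varepsilon\to0$. Run its rule with probability $\theta/(1-\varepsilon)$, and otherwise release nothing. The event $\widehat\lambda\ge\lambda^\star$ is independent of the test image, so this rule retains a fraction $\theta$. It is valid at level $(1+o(1))\theta\beta\rho_Q(d)$.

Releasing everything with probability $\theta$ also gives $\alpha^\star\le\theta$.

**Choosing a pair for the lower bound.** For a matched pair, set

$$\sigma=v-u-(|v|-|u|)\delta_0,\qquad \Delta_a=\sum_j\sigma_jh_a(j).$$

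The measure $\sigma$ annihilates all polynomials up to the degree of the pair. We claim that a pair and a probability measure $m$ can be chosen so that

$$|v|\ge(1-o(1))\rho_Q(d),\qquad |\Delta_a|\le\eta'\int b_a\,dm\ \text{ for all }a,\qquad N\eta'^2\to0.\tag{15}$$

If $c=\infty$, take $u=v=\delta_Q$. If $x=1$, take an optimal pair of degree $k$. Each $h_a$ has degree at most $k$, so $\Delta=0$, and Lemma 3(b) gives the first condition.

Otherwise $c<\infty$ and $x<1$. Put $D=\lceil(1+\delta)(d+1)\rceil$. By (14), $k=o(d^2)$, and hence $k=o(Q)$. The hypotheses of Lemma 2 eventually hold, with $t=O(1)$ and $L\le1+k/D=o(d)$. Convexity and (14) give $k\Psi(D/k)\ge\log N+\sqrt{\log N}$, so $N\eta^2\to0$. Let $\ell=D+L$, so that $\ell\sim d$.

If $c>0$, take an optimal pair of degree $\ell$. Then $\|\sigma\|_1=O(1)$ by (2). Lemmas 2 and 3(b) give (15).

If $c=0$, take the pair (12). It has $|v|\ge Q/\ell^2\sim\rho_Q(d)$. For $a\ge1$,

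$$\Delta_a=\frac1{\ell^2}\Big(k\,\mathbf 1\{a=1\}+\sum_{r\ne0}(-1)^r\frac{b_a(p_r)}{p_r}\Big),$$

and $\Delta_0=-\sum_{a\ge1}\Delta_a$. These numbers do not depend on $Q$. We may therefore bound them by applying Lemma 2 with vocabulary size $12\ell^2$. At that size $\|\sigma\|_1\le27$ and the term $25D^2/Q$ is bounded. This proves (15) in the last case.

**Two populations.** Give every image the same appearance and one candidate per query, all with the same positive evidence. Each correct candidate covers one object. Draw a count $J$, and make a uniformly chosen set of $J$ candidates false.

Fix $\varepsilon\in(0,1)$. Put $s=(1-\varepsilon)\min\{\beta,1/|v|\}$ and $\nu=\int\mathrm{Bin}(Q,p)\,dm(p)$. Define two laws of $J$ by

$$P_0=su+\varepsilon\beta\nu+(\text{remaining mass at }0),\qquad P_1=sv+\varepsilon\beta\nu+(\text{remaining mass at }0).$$

Both remaining masses are nonnegative. Moreover,

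$$P_0(J\ge1)\le\beta,\qquad P_1(J\ge1)\ge(1-\varepsilon)\min\{1,\beta|v|\}.$$

The labels within an image are exchangeable. Adaptively selected labels therefore have the same joint law as labels read in a fixed order. Under either annotation scheme, the $n$ counts of annotated errors are sufficient for distinguishing $P_0$ from $P_1$.

For one image, the probabilities of count $a$ differ by $s\Delta_a$. Under $P_0$, that probability is at least $\varepsilon\beta\int b_a\,dm$. By (15), the chi-squared divergence for one image is at most $\beta\eta'^2/\varepsilon$. For $n$ images it is at most $\exp(N\eta'^2/\varepsilon)-1$. Thus the total variation distance between the two calibration samples tends to zero.

Consider any rule that retains a fraction $\theta$. Its released set $\mathcal S\subseteq\{1,\dots,Q\}$ is independent of the test labels. Under $P_0$, the oracle releases every candidate because $P_0(J\ge1)\le\beta$. All candidates have the same positive probability of being correct, so $\mathbb E_0|\mathcal S|/Q\ge\theta$. It follows that $\mathbb E_1|\mathcal S|/Q\ge\theta-o(1)$.

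Given $\mathcal S$ and $J\ge1$, the set $\mathcal S$ contains a false candidate with probability at least $|\mathcal S|/Q$. That candidate's family has FDP one. Therefore

$$\mathbb E_1\big[\max_q\mathrm{FDP}_{0q}\big]\ge(\theta-o(1))(1-\varepsilon)\min\{1,\beta|v|\}.$$

Use (15) and let $\varepsilon\to0$. □

### A.7 Proof of Corollary 1

By Theorem 1, the price is asymptotic to $\rho_Q(d)$. If $d^2=o(Q)$, (2) gives $\rho_Q(d)\sim Q/d^2$. Since $\Psi(x)\sim x^2$ at zero, $\log N=o(k)$ implies $d^2\sim k\log N$. Since $\Psi(1)=\log4$, we have $d=k$ exactly when $N\ge4^k$.

In general, (4) and (5) show that $d^2$ is within constant factors of $k\min\{k,\log N\}$. The second claim now follows from Lemma 3(c). □

## B Additional Related Work

**Calibration with grouped data.** Lee et al. (2023) and Lee & Ren (2025) develop conformal prediction and selection for hierarchical samples. Munim et al. (2026) study miss rates when a segmentation vocabulary grows after calibration. Our target is a maximum over a block that is only partly annotated. The family summaries and inequality (1) come from Anonymous (2027) and Wang & Ramdas (2022). Stopping at the first crossing in Proposition 1 follows Bates et al. (2021).

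**Approximate inclusion–exclusion.** The program $\rho_Q$, the polynomial (13), and the threshold at $\sqrt Q$ are due to Linial & Nisan (1990). Kahn et al. (1996) refine the analysis above that threshold. These results take the intersection probabilities as known. The alternating sum behind (12) is a variant of M. Riesz's interpolation formula. Our contribution is the finite-sample equivalence in Theorem 1.

**Estimating the unseen.** Pairing a polynomial estimator with moment-matched priors is an established method (Wu & Yang, 2019). A logarithmic extrapolation range occurs in species estimation (Orlitsky et al., 2016). Vinayak et al. (2019) obtain the orders $1/k$ and $1/\sqrt{k\log n}$ for learning a binomial mixing distribution, using bounds on Bernstein coefficients. Polyanskiy et al. (2017) use duality and complex analysis to find the sample exponent for additive population recovery at a fixed erasure rate. Theorem 1 concerns multiplicative error, allows the observed fraction to vanish, and identifies the leading constant.

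**Bounded indistinguishability.** Bogdanov et al. (2019) consider symmetric laws that agree on every $D$ coordinates. For $k$ up to a constant fraction of $Q$, they bound the total variation distance on $k$ coordinates by $O(k^{3/2})e^{-\Omega(D^2/k)}$. Huang & Viola (2022) and Williamson (2022) give related bounds. The exponent $k\Psi(D/k)$ can also be read from the spectrum of beta–binomial sampling (Diaconis et al., 2008), although converting that spectrum directly to worst-case bounds loses powers of $k$. In the range needed for Theorem 1, Lemmas 1 and 2 attain this exponent without that loss.
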